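\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\pb}{p_{\mathrm{boot}}}
\newcommand{\hrt}{h_{\mathrm{RT}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\title{\textbf{The Leave-One-Out Kernel Test of Normality in Growing Dimension:
Sample Size Thresholds for Isotropic Log-Concave Alternatives}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Al-Labadi, Alzaatreh, Yu and Bao proposed a bootstrap goodness-of-fit test based
on a leave-one-out kernel likelihood ratio $T_n$ and studied its consistency in
fixed dimension $d$. This paper determines how far that theory extends as
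$d\to\infty$. The null is normal, the alternatives are the isotropic log-concave
densities whose Kullback--Leibler divergence from it exceeds a small constant,
and $d^A\le n\le e^{d^2}$ for an absolute constant $A$. With the Gaussian kernel
and the rule-of-thumb bandwidth used by those authors, $\exp(\Theta(d^{3/2}))$
observations are necessary and sufficient. On a long range of smaller sample
sizes, the null limit of $n^{-1}\log T_n$ is $-1$ instead of $0$. With the best
bandwidth not exceeding one standard deviation, $d^{(1/2+o(1))d}$ observations
are necessary and sufficient. For the uniform distribution on a ball we find the
exact threshold $n^{2/d}\sim d/(4\log d)$. Below it, with probability tending to
one, the bootstrap $p$-value equals $1$ at all these bandwidths simultaneously.
In the same range $n^{-1}\log T_n\to-\infty$ for every nonrandom kernel, although
the divergence it is meant to estimate tends to $+\infty$.
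\end{abstract}

\section{Introduction}

The usefulness of a multivariate goodness-of-fit test depends on the number of
observations it needs, and consistency in each fixed dimension says little about
that number. Al-Labadi et al.\ (2026) recently proposed a test that compares a
leave-one-out kernel density estimator (KDE) with a fitted parametric model.
Their Theorem~1 states that, under regularity conditions, the normalized
log-likelihood ratio tends to zero under the null and to the Kullback--Leibler
divergence under a fixed alternative. They recommend the Gaussian kernel, use a
rule-of-thumb bandwidth, and report numerical results for $d\le4$. They leave
open the effect of the dimension and the possible gain from a bandwidth designed
for testing.

In fixed dimension, Hall (1987) showed how the tails of the kernel and of the
density affect the cross-validated likelihood, and Li and Yuan (2024) proved that
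quadratic tests with a suitably scaled Gaussian kernel are minimax optimal.
Arias-Castro et al.\ (2018) described the curse of dimensionality for testing over
smoothness classes. Reddi et al.\ (2014) showed that kernel mean discrepancy
tests can lose power as the dimension grows at a fixed Kullback--Leibler
divergence. The closest work is that of Biroli and M\'ezard (2024), who studied
the KDE with $d^{-1}\log n$ held fixed. They computed its logarithm to leading
order $d$, described its fluctuations, and identified a critical bandwidth below
which a few observations dominate the kernel sum. The thresholds found here lie
beyond that regime, at $d^{-1}\log n\to\infty$, and they are decided by terms of
order $\log d$ or smaller in the mean log-likelihood. We know of no earlier
sample size threshold for this test.

Let $X_1,\dots,X_n\in\R^d$ be i.i.d.\ with density $f$, and put $N=n-1$. For a
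null family $p_\theta$ with maximum likelihood estimator $\hat\theta$, a kernel
$K$ and a bandwidth matrix $H$, the statistic is
\[
T_n=\prod_{i=1}^n\frac{\hat f_{-i}(X_i)}{p_{\hat\theta}(X_i)},\qquad
\hat f_{-i}(x)=\frac1{N|H|^{1/2}}\sum_{j\ne i}K\bigl(H^{-1/2}(x-X_j)\bigr).
\]
Large values lead to rejection, and calibration is by the parametric bootstrap.
The rule of thumb smooths the $j$th coordinate with bandwidth $\hrt\hat\sigma_j$,
where $\hat\sigma_j$ is its sample standard deviation and
\begin{equation}\label{rt}
\hrt=\Bigl(\frac{4}{(d+2)\,n}\Bigr)^{1/(d+4)}.
\end{equation}

We take the null to be normal. Let $\phi$ be the standard normal density on
$\R^d$ and $D(f)=\mathrm{KL}(f\|\phi)$. Let $\mathcal F_d(\delta)$ be the class
of log-concave densities that are isotropic (mean zero, identity covariance) and
have $D(f)\ge\delta$. Two isotropic log-concave densities provide our lower
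bounds:
\[
u_d(x)\propto\mathbb I\bigl(\|x\|^2\le d+2\bigr),\qquad
g_d(x)\propto\exp\bigl(-\sqrt{d+1}\,\|x\|\bigr).
\]
Fix $0<\delta\le0.15$, and let $d\to\infty$ with $d^A\le n\le e^{d^2}$, where $A$
is an absolute constant. The results are as follows.

First, with the Gaussian kernel and the bandwidth \eqref{rt}, the test needs
$\exp(\Theta(d^{3/2}))$ observations. If $\log n\le c\,d^{3/2}$, its power against
$u_d$ or $g_d$ tends to zero. If $\log n\ge C_\delta d^{3/2}$, its power tends to
one uniformly over $\mathcal F_d(\delta)$ (Theorem~\ref{thm:rtpower}). The limits
of the statistic under $\phi$ and $g_d$ change on the same scale, and we compute
them explicitly (Theorem~\ref{thm:limit}).

Second, the best replacement of $\hrt$ by a factor $h\le1$ lowers the requirement
to $d^{(1/2+o(1))d}$ and no further. Against $u_d$, the best attainable power
jumps from zero to one at $n^{2/d}\sim d/(4\log d)$ (Theorem~\ref{thm:ball}). The
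whole class $\mathcal F_d(\delta)$ is detected once
$n^{2/d}\ge500\,\delta^{-1}d\log d$ (Theorem~\ref{thm:class}). By comparison, a
single observation distinguishes $u_d$ from $\phi$: the event
$d-d^{1/4}\le\|X\|^2\le d+2$ has limiting probability one under $u_d$ and zero
under $\phi$.

Third, a change of kernel cannot restore the Kullback--Leibler limit. Below the
same threshold, $n^{-1}\log T_n\to-\infty$ under $u_d$ for every nonrandom kernel
and bandwidth matrix (Theorem~\ref{thm:any}).

Section~2 develops the required estimates for the KDE. Section~3 derives the
limits of the statistic, and Section~4 gives the thresholds for the power of the
bootstrap test. Section~5 discusses the scope of the results.

\section{Kernel Density Estimation in Growing Dimension}

\subsection{Setting and Log-Concave Densities}

We work under the following conditions.
\begin{itemize}[leftmargin=3em]
\item[(C1)] $d\to\infty$ and $d^A\le n\le e^{d^2}$. The large absolute constant
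$A$ is fixed in the proof of Theorem~\ref{thm:ball}.
\item[(C2)] The density $f$, which depends on $d$, is isotropic and log-concave.
\item[(C3)] The null is either $\{\phi\}$ or the family of all
$N_d(\mu,\Sigma)$ densities.
\item[(C4)] $K=\phi$ and $H=h^2S$ with $0<h\le1$. The matrix $S$ is $I_d$, the
sample covariance matrix $\hat\Sigma$ (with divisor $n$ or $N$), or the diagonal
part of $\hat\Sigma$.
\end{itemize}
These cover the Gaussian-kernel procedures in Examples~3 and~6 of Al-Labadi et
al.\ (2026). Since (C2) allows any sequence of densities, our conclusions are
uniform in $f$.

Write $t=h^2$, let $\phi_t$ be the $N_d(0,tI_d)$ density, and put $f_t=f*\phi_t$.
The entropy is $\Ent(f)=-\int f\log f$, so that $\Ent(\phi)=\frac d2\log(2\pi e)$
and $D(f)=\Ent(\phi)-\Ent(f)$. The univariate normal distribution function is
$\Phi$, and $X$ denotes a vector with density $f$. The letters $c,C$ denote
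positive absolute constants that may change from line to line. Inequalities are
asserted for all large $d$. A sequence is \emph{negligible} if it is $O(d^{-k})$
for every $k$, and an event is negligible if its probability is.

The unit ball has volume $\omega_d\sim(2\pi e/d)^{d/2}(\pi d)^{-1/2}$. Under
$g_d$, the variable $\sqrt{d+1}\,\|X\|$ has the Gamma$(d,1)$ law, and
$\Ent(g_d)=d+\log\{d!\,\omega_d(d+1)^{-d/2}\}$. Stirling's formula gives
\begin{equation}\label{KLs}
D(u_d)=\tfrac12\log d+O(1),\qquad D(g_d)\to\tfrac12(1-\log2)=0.153\ldots
\end{equation}

We use three known facts about densities satisfying (C2). The first and third
are in Lov\'asz and Vempala (2007, Section~5; see Theorem~5.14 for the third).
The second is Theorem~1.1 of Bobkov and Madiman (2011), and holds without
isotropy.
\begin{itemize}[leftmargin=3em]
\item[(F1)] Each coordinate of $X$ exceeds $y$ in absolute value with probability
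at most $Ce^{-cy}$, and $f_t$ is log-concave.
\item[(F2)] $P\bigl(|\log f(X)+\Ent(f)|\ge y\sqrt d\bigr)\le2e^{-y/16}$ for $y>0$.
\item[(F3)] $f(x)\ge e^{-Cd}\sup f$ for $\|x\|\le1/9$.
\end{itemize}
Integrating (F3) gives $\sup f\le e^{Cd\log d}$, and hence $|\Ent(f)|\le Cd\log d$.

\begin{lemma}\label{lem:lc}
Under \textnormal{(C2)}, the following hold.
\begin{itemize}[leftmargin=2.5em]
\item[(i)] For $0<r\le1/18$, $\int\inf_{\|z\|\le r}f(x+z)\,dx\ge1-Cdr$.
\item[(ii)] For $t_0=d^{-5}$, $\Ent(f_{t_0})\le\Ent(f)+C/d$.
\item[(iii)] $\Ent(f_t)$ is a convex function of $\log t$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0<\lambda\le1/2$ and $\|z\|\le\lambda/9$, log-concavity and (F3) give
\begin{equation}\label{shift}
f((1-\lambda)x+z)\ge f(x)^{1-\lambda}f(z/\lambda)^\lambda\ge e^{-Cd\lambda}f(x).
\end{equation}

\step{Part (i).} Take $\lambda=9r$. The infimum is at least
$e^{-Cd\lambda}f(x/(1-\lambda))$, whose integral is $e^{-Cd\lambda}(1-\lambda)^d$.

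\step{Part (ii).} Let $Y=X+\sqrt{t_0}\,G$ with $G\sim\phi$ independent of $X$.
The event $\mathcal E=\{\|G\|^2\le2d\}$ has probability at least $1-e^{-cd}$. Put
$\lambda=9\sqrt2\,d^{-2}$ and consider the density
$\pi(y)=(1-\lambda)^df((1-\lambda)y)$. By \eqref{shift}, $\pi(Y)\ge e^{-C/d}f(X)$
on $\mathcal E$. Entropy is at most cross-entropy, so
\[
\Ent(f_{t_0})\le-\E\log\bigl\{(1-d^{-1})\pi(Y)+d^{-1}\phi(Y)\bigr\}.
\]
Keep only the first summand on $\mathcal E$ and only the second on its complement.
The complement contributes a negligible amount by the Cauchy--Schwarz inequality,
and $\mathcal E$ contributes at most $P(\mathcal E)\Ent(f)+C/d$. Finally,
$P(\mathcal E^c)|\Ent(f)|$ is negligible.

\step{Part (iii).} Put $\psi_t=-\log f_t$. Then $\psi_t$ is convex, and
\[
\nabla^2\psi_t(y)=t^{-1}I_d-t^{-2}\mathrm{Cov}(X\mid X+\sqrt t\,G=y),
\]
so the eigenvalues of $\nabla^2\psi_t$ lie in $[0,1/t]$. Let
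$I(t)=\int f_t\operatorname{tr}\nabla^2\psi_t$ be the Fisher information. The
standard heat flow identities (Villani, 2000) are
\[
\frac{d}{dt}\Ent(f_t)=\tfrac12I(t),\qquad
I'(t)=-\int f_t\operatorname{tr}\{(\nabla^2\psi_t)^2\}.
\]
Thus $I'(t)\ge-I(t)/t$, so $tI(t)$ is nondecreasing, which is the claim.
\end{proof}

We claim no novelty for part (iii). Related computations for log-concave
densities appear in Eldan and Mikulincer (2020).

\subsection{The Leave-One-Out Estimator}

We first study a version of the statistic with no estimated parameters:
\[
\tilde f_i=\frac1N\sum_{j\ne i}\phi_t(X_j-X_i),\qquad
L_n(t)=\Ent(\phi)+\frac1n\sum_{i=1}^n\log\tilde f_i .
\]
Put $\sigma=\sqrt{d/2}$ and
\[
a_n=\frac{\log(Nt^{d/2})}{\sigma},\qquad
Z_f(x)=\frac{-\log f(x)-\Ent(\phi)}{\sigma}.
\]
By (F2), $Z_f(X)+D(f)/\sigma$ has exponential tails, uniformly in $f$ and $d$.
Since $D(f)\ge0$, so does the positive part of $Z_f(X)$. We call a nonrandom
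sequence $t$ \emph{regular} if
\[
t\le 9\,d^{-1}\log d\qquad\text{and}\qquad a_n\ge-1 .
\]
Regularity implies $t\ge n^{-2/d}/2$ and $n\ge2^d$.

\begin{lemma}\label{lem:main}
Assume \textnormal{(C1)--(C2)}, let $t$ be regular, and let $\ell$ satisfy
$\E\ell(X)^2\le d^C$. Suppose that for each $x$ outside a negligible set there is
a set $E_x\subset\R^d$ with
\[
m(x):=\int_{E_x}\phi_t(z)f(x+z)\,dz\ge e^{\ell(x)},\qquad
\sup_{E_x}\phi_t\le\epsilon_dNm(x),
\]
where $\epsilon_d$ is negligible. Then
\[
L_n(t)\ge\Ent(\phi)+\E\ell(X)-O_p(1/d).
\]
If also $\E[\tilde f_1e^{-\ell(X_1)};\mathcal G]\le1+\eta_d$ for some $\eta_d\ge0$
and an event $\mathcal G$ with negligible complement, then
$L_n(t)=\Ent(\phi)+\E\ell(X)+O_p(\eta_d+1/d)$.
\end{lemma}

\begin{proof}
We first show that, for every regular $t$,
\begin{equation}\label{crude}
\E(\log\tilde f_1)^2\le d^C .
\end{equation}
Let $\rho_i$ be the distance from $X_i$ to its nearest neighbor, and let
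$r=\max_i\|X_i\|$. The open balls with centers $X_i$ and radii $\rho_i/2$ are
disjoint and lie in a ball of radius $2r$. Hence $\sum_i\rho_i^d\le(4r)^d$, and
$n^{-1}\sum_i\rho_i^4\le(4r)^4n^{-4/d}$. By (F1) and (C1),
$\E r^4\le Cd^2\log^4(nd)\le d^C$. Since $|\log\tilde f_1|\le Cd^2+\rho_1^2/(2t)$
and $t\ge n^{-2/d}/2$, we obtain \eqref{crude}.

Given $X_1=x$, the terms of $\tilde f_1$ with $X_j-x\in E_x$ have a sum with mean
$m(x)$ and variance at most $\epsilon_dm(x)^2$. By Chebyshev's inequality,
$W=\tilde f_1e^{-\ell(X_1)}$ is at least $1-1/d$ outside a negligible event. By
\eqref{crude} and the Cauchy--Schwarz inequality, a negligible event contributes
a negligible amount to $\E|\log W|$. Therefore $\E(\log W)_-=O(1/d)$. Under the
additional assumption, $W'=W\,\mathbb I(\mathcal G)$ satisfies
\[
\E(W'-1)_+=\E W'-1+\E(1-W')_+\le\eta_d+O(1/d),
\]
so $\E(\log W)_+\le\eta_d+O(1/d)$. Both assertions now follow from Markov's
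inequality for the average over $i$, because $n^{-1}\sum_i\ell(X_i)$ has
negligible variance.
\end{proof}

The next lemma shows that the estimator recovers only the fraction
$\Phi(a_n-Z_f(x))$ of the density at $x$. The rest of its expectation comes from
distances at which there are typically no observations. The same truncation
mechanism makes the partition function of the random energy model equal to half
its mean at the critical temperature (Bovier et al., 2002; Ben Arous et al., 2005).

\begin{lemma}\label{lem:window}
Assume \textnormal{(C1)--(C2)} and let $t$ be regular.
\begin{itemize}[leftmargin=2.5em]
\item[(i)] If $t\le e^{-\sqrt d}$, then
$L_n(t)\ge D(f)+\E\log\Phi(a_n-Z_f(X))-o_p(1)$.
\item[(ii)] If $f=\phi$ or $f=g_d$, then
$L_n(t)=D(f)+\E\log\Phi(a_n-Z_f(X))+o_p(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal A_r(x)$ be the average of $f(x+z)/f(x)$ over the sphere $\|z\|=r$.

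\step{Step 1: Spherical averages.} We show that, uniformly over $r^2\le2dt$ and
over $x$ in a set $\mathcal X\subset\{Z_f\le\log^2d\}$ with negligible complement,
\begin{equation}\label{flat}
\mathcal A_r(x)\ge1-o(1)\ \text{ in case (i)},\qquad
\mathcal A_r(x)=1+o(1)\ \text{ in case (ii)}.
\end{equation}
In case (i), $\sqrt{2dt}$ is negligible, so the claim follows from
Lemma~\ref{lem:lc}(i) and Markov's inequality.

In case (ii), take $\mathcal X=\{|Z_f|\le\log^2d\}$, on which
$\|x\|^2/d=1+O(d^{-1/3})$. Here $r^2\le18\log d$. For $z$ uniform on the sphere,
put $\zeta=\sqrt d\,\langle x,z\rangle/(r\|x\|)$. Its odd moments vanish, and
$\E\zeta^{2k}=(2k-1)!!\prod_{j<k}(1+2j/d)^{-1}$. The last product lies in
$[1-k(k-1)/d,\,1]$, so
\[
e^{\lambda^2/2}\bigl(1-\lambda^4/(4d)\bigr)\le\E e^{\lambda\zeta}\le e^{\lambda^2/2}
\qquad(\lambda\in\R).
\]
We have $\phi(x+z)/\phi(x)=\exp(-\lambda\zeta-r^2/2)$ with $\lambda=r\|x\|/\sqrt d$,
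and $\lambda^2=r^2+o(1)$. This proves \eqref{flat} for $\phi$. For $g_d$,
\[
\log\frac{g_d(x+z)}{g_d(x)}
=\frac{2\sqrt{d+1}}{\|x+z\|+\|x\|}\,\log\frac{\phi(x+z)}{\phi(x)},
\]
and the first factor on the right is $1+O(d^{-1/3})$. The two density ratios thus
agree up to a factor $1+o(1)$ when $|\zeta|\le\log d$. Both are at most
$e^{2\lambda|\zeta|}$, so the event $|\zeta|>\log d$ contributes at most
$2\exp(4\lambda^2-\frac14\log^2d)=o(1)$ to either average. This proves
\eqref{flat}.

In case (ii) we also have $f(x+z)\le f(x)\exp\langle\nabla\log f(x),z\rangle$ and
$\|\nabla\log f(x)\|^2\le2d$ on $\mathcal X$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{far}
\int_{\|z\|^2>2dt}\phi_t(z)f(x+z)\,dz\le e^{-cd+2dt}f(x).
\end{equation}

\step{Step 2: Lower bound.} Put $s=s(x)=Z_f(x)-a_n$, which is at most $1+\log^2d$
on $\mathcal X$, and put $Q(z)=(\|z\|^2/t-d)/(2\sigma)$. Directly from the
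definitions,
\begin{equation}\label{weight}
\frac{\phi_t(z)}{Nf(x)}=\exp\{\sigma(s-Q(z))\}.
\end{equation}
Under $\phi_t$, $Q$ is a standardized $\chi^2_d$ variable. By Cram\'er's moderate
deviation theorem (Feller, 1971, Section~XVI.7), $P(Q\ge y)/\Phi(-y)\to1$
uniformly in $y\le d^{1/7}$. With $\epsilon=d^{-1/4}$ it follows that, uniformly
on $\mathcal X$,
\begin{equation}\label{cramer}
P(Q\ge s\pm\epsilon)=(1+o(1))\Phi(-s),\qquad \Phi(-s)\ge e^{-\log^5d}.
\end{equation}
Let $E_x=\{z:Q(z)\ge s+\epsilon,\ \|z\|^2\le2dt\}$. The constraint
$\|z\|^2\le2dt$ removes $\phi_t$-mass at most $e^{-cd}$. By \eqref{flat} and
\eqref{cramer}, $m(x)\ge(1-o(1))f(x)\Phi(-s)$. By \eqref{weight},
$\sup_{E_x}\phi_t\le Nf(x)e^{-\sigma\epsilon}$. Since
$\exp(\log^5d-\sigma\epsilon)$ is negligible, Lemma~\ref{lem:main} applies with
$\ell=\log f+\log\Phi(-s)-\eta$, for a constant $\eta=\eta(d)\to0$. This proves
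the lower bound in both cases.

\step{Step 3: Upper bound in case (ii).} Let $\mathcal G$ be the event that
$X_1\in\mathcal X$ and $Q(X_j-X_1)\ge s(X_1)-\epsilon$ for all $j\ne1$. If
$X_1=x\in\mathcal X$ and $\mathcal G$ fails, then
$\tilde f_1>f(x)e^{\sigma\epsilon}$ by \eqref{weight}. The conditional mean of
$\tilde f_1$ is $f_t(x)\le2f(x)$, by \eqref{flat} and \eqref{far}. Hence
$\mathcal G^c$ is negligible. Moreover, by \eqref{flat}, \eqref{far} and
\eqref{cramer},
\[
\E[\tilde f_1;\mathcal G\mid X_1=x]\le\int_{Q\ge s-\epsilon}\phi_t(z)f(x+z)\,dz
\le(1+o(1))f(x)\Phi(-s).
\]
The second assertion of Lemma~\ref{lem:main} completes the proof.
\end{proof}

\section{Test Statistic and Asymptotic Results}

We now pass from $L_n$ to the actual statistic. For $q\in[0,\infty)^N$ define
\[
\Psi_t(q)=-2t\log\Bigl(\frac1N\sum_{k=1}^Ne^{-q_k/(2t)}\Bigr).
\]
This function is concave, increases in each coordinate, vanishes at $0$, and is
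at most the mean of the $q_k$. Let $q_{i1}\le\dots\le q_{iN}$ be the ordered
squared distances from $X_i$ to the other observations, and put
$\bar\Psi_t=n^{-1}\sum_i\Psi_t(q_{i1},\dots,q_{iN})$. Then
\begin{equation}\label{LPsi}
L_n(t)=\frac d2\log\frac et-\frac{\bar\Psi_t}{2t}.
\end{equation}
A bootstrap sample has the form $X_i^*=Y_i$ for the simple null and
$X_i^*=\hat\mu+\hat\Sigma^{1/2}Y_i$ for the composite null, where the $Y_i$ are
i.i.d.\ with density $\phi$ and independent of the data. Let $T_n^*$ be computed
from the $X_i^*$, with $\theta$ and $S$ re-estimated. Let $L_n^*$, $q_{ik}^*$ and
$\bar\Psi_t^*$ be computed from the $Y_i$.

\begin{lemma}\label{lem:red}
Under \textnormal{(C1)--(C4)},
\[
\sup_{0<t\le1}t\,\bigl|n^{-1}\log T_n-L_n(t)\bigr|=O_p(d^2/\sqrt n).
\]
For regular $t$, $n^{-1}\log T_n-L_n(t)=o_p(1/d)$. Both statements also hold for
$T_n^*$ and $L_n^*$.
\end{lemma}

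\begin{proof}
By (F1), $\|\hat\mu\|+\|\hat\Sigma-I_d\|_{\mathrm{op}}=O_p(d/\sqrt n)$. Thus
$\log|S|$ and $n^{-1}\sum_i\log p_{\hat\theta}(X_i)+\Ent(\phi)$ are
$O_p(d^2/\sqrt n)$. Also, all the quantities $(X_i-X_j)^\top S^{-1}(X_i-X_j)$ lie
within a factor $1\pm\eta$ of $\|X_i-X_j\|^2$, with $\eta=O_p(d/\sqrt n)$. For
$\eta\le1$, concavity and $\Psi_t(0)=0$ give
\[
\Psi_t((1+\eta)q)\le(1+\eta)\Psi_t(q),\qquad\Psi_t((1-\eta)q)\ge(1-\eta)\Psi_t(q).
\]
Therefore $|n^{-1}\log T_n-L_n(t)|\le O_p(d^2/\sqrt n)+\eta\bar\Psi_t/(2t)$,
simultaneously in $t$. The first claim follows because $\bar\Psi_t$ is at most the
mean squared pairwise distance, which is $O_p(d)$. For regular $t$, \eqref{crude}
and \eqref{LPsi} give $\bar\Psi_t/t=O_p(d^C)$, and $n\ge2^d$ gives the second
claim. The same argument applies to the bootstrap sample, with $\|Y_i-Y_j\|^2$ in
place of $\|X_i-X_j\|^2$.
\end{proof}

For a univariate standard normal $Z$, define
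$J_v(a)=\E\log\Phi(a-\sqrt v\,Z)$, with $J_v(\infty)=0$.

\begin{theorem}\label{thm:limit}
Assume \textnormal{(C1)--(C4)} and $h=\hrt$. Suppose that
$n^{2/d}\ge d/(8\log d)$ and $4\sqrt2\,d^{-3/2}\log n\to a\in[0,\infty]$.
\begin{itemize}[leftmargin=2.5em]
\item[(i)] If $f=\phi$, then $n^{-1}\log T_n\xrightarrow{p}J_1(a)$. For every $f$,
$n^{-1}\log T_n^*\xrightarrow{p}J_1(a)$.
\item[(ii)] If $f=g_d$, then $n^{-1}\log T_n\xrightarrow{p}\frac12(1-\log2)+J_2(a)$.
\end{itemize}
At $a=0$, the first limit equals $-1$ and the second is at most
$-\frac32\log2<-1$.
\end{theorem}

\begin{proof}
By \eqref{rt}, $t\le n^{-2/(d+4)}\le9d^{-1}\log d$ and
\begin{equation}\label{an}
a_n=\frac{4\log n}{(d+4)\sigma}+O\Bigl(\frac{\log d}{\sqrt d}\Bigr).
\end{equation}
So $t$ is regular and $a_n\to a$. By the central limit theorem,
$Z_\phi(X)=(\|X\|^2-d)/\sqrt{2d}$ converges in law to $N(0,1)$ under $\phi$.
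Likewise $Z_{g_d}(X)=(\sqrt{d+1}\|X\|-d-D(g_d))/\sigma$ converges in law to
$N(0,2)$ under $g_d$. Their exponential tails and the bound
$|\log\Phi(y)|\le C(1+y_-^2)$ give uniform integrability. Parts (i) and (ii) now
follow from \eqref{KLs} and Lemmas~\ref{lem:window}(ii) and~\ref{lem:red}.

Since $\Phi(-Z)$ is uniform on $(0,1)$, $J_1(0)=-1$. Comparing the planar Gaussian
measure of a square with that of its inscribed disc gives the classical bound
$(2\Phi(y)-1)^2\ge1-e^{-y^2/2}$, that is, $\Phi(y)\Phi(-y)\le\frac14e^{-y^2/2}$.
By symmetry,
\[
J_2(0)=\tfrac12\,\E\log\{\Phi(\sqrt2Z)\Phi(-\sqrt2Z)\}\le-\log2-\tfrac12 .\qedhere
\]
\end{proof}

\begin{remark}
We have $J_1(a)<0$ for every finite $a$. In the range of Theorem~\ref{thm:limit},
the null limit $n^{-1}\log T_n\xrightarrow{p}0$ of Al-Labadi et al.\ (2026)
therefore holds if and only if $d=o((\log n)^{2/3})$. The usual requirements
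$h\to0$ and $nh^d\to\infty$ hold whenever $0<a<\infty$, so they do not suffice in
growing dimension.
\end{remark}

The next result allows any kernel, with no symmetry, moment or support condition.

\begin{theorem}\label{thm:any}
Assume \textnormal{(C1)} and \textnormal{(C3)}. Let $K$ be a probability density
and $H$ a positive definite matrix, both nonrandom and allowed to depend on $d$
and $n$. If $f=u_d$ and $n^{2/d}\le(1-\varepsilon)d/(4\log d)$ for a fixed
$\varepsilon\in(0,1)$, then $n^{-1}\log T_n\xrightarrow{p}-\infty$.
\end{theorem}

\begin{proof}
Put $R^2=d+2$. Two balls of radius $R$ whose centers differ by $z$ intersect
within a ball of squared radius $(R^2-\|z\|^2/4)_+$. So the density of $X_1-X_2$
at $z$ is at most $u_d(0)\exp\{-d\|z\|^2/(8R^2)\}$.

Put $r=R(dn)^{-1/d}$ and $\kappa=dr^2/(8R^2)$. By assumption,
$\kappa\ge\frac12(1+\varepsilon/2)\log d$. Let $\mathcal G_i$ be the event that no
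other observation is within distance $r$ of $X_i$. Then
$P(\mathcal G_i^c)\le N(r/R)^d\le1/d$. Since the scaled kernel integrates to one,
$W_i=\hat f_{-i}(X_i)/u_d(0)$ satisfies $\E W_i\le1$ and
$\E[W_i;\mathcal G_i]\le e^{-\kappa}$. Use $\log W_i\le-\kappa+e^\kappa W_i$ on
$\mathcal G_i$ and $\log W_i\le W_i$ otherwise. By Markov's inequality,
\[
\frac1n\sum_i\log W_i\le-(1-o_p(1))\kappa+O_p(1).
\]
As in the proof of Lemma~\ref{lem:red}, the rest of $n^{-1}\log T_n$ is
$\log u_d(0)+\Ent(\phi)+o_p(1)=D(u_d)+o_p(1)$. Now apply \eqref{KLs}.
\end{proof}

\section{Bootstrap Calibration and Power}

Fix the number $B$ of bootstrap replicates and a level $\alpha$ with
$1/(B+1)<\alpha<1$. The test rejects when
\[
\pb(h)=\frac{1+\#\{b\le B:T_n^{*(b)}\ge T_n\}}{B+1}<\alpha .
\]
Its power tends to zero if $P(\pb=1)\to1$, and to one if $P(\pb=1/(B+1))\to1$.
Since $B$ is fixed, either statement follows from a comparison of $T_n$ with a
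single replicate.

\subsection{The Uniform Distribution on a Ball}

\begin{theorem}\label{thm:ball}
Assume \textnormal{(C1)--(C4)}, let $f=u_d$, and fix $\varepsilon\in(0,1)$.
\begin{itemize}[leftmargin=2.5em]
\item[(i)] If $n^{2/d}\le(1-\varepsilon)\dfrac{d}{4\log d}$, then
$P\bigl(\pb(h)=1\text{ for all }0<h\le1\bigr)\to1$.
\item[(ii)] If $n^{2/d}\ge(1+\varepsilon)\dfrac{d}{4\log d}$ and
$h^2=\dfrac{4\log d}{(1+\varepsilon/2)d}$, then $P\bigl(\pb(h)=1/(B+1)\bigr)\to1$.
\end{itemize}
\end{theorem}

The reason for part (i) is geometric. In a high-dimensional normal sample, the
near neighbors of a typical point have unusually small norm. This is the hubness
effect described by Radovanovi\'c et al.\ (2010). The ball has far fewer such
interior points, so neighbors are farther apart although the entropy is smaller.
We compare the neighbor distances rank by rank, which treats all bandwidths at
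once.

\begin{proof}
\textbf{Part (i): Below the threshold.} Put $A_0=A-1$ and
$k_0=\lceil Nd^{-A_0}\rceil$. By (C1), $d^{-A_0}\le k_0/N\le2d^{-A_0}$.

\step{Step 1: Parametrizing the ranks.} For either sample, let $F_x(q)$ be the
probability that an observation lies within squared distance $q$ of $x$. Given
$X_i$, the values $U_{ik}=F_{X_i}(q_{ik})$ are the order statistics of $N$ uniform
variables. Put $M_i=\max_k|\log(NU_{ik}/k)|$, and define $M_i^*$ in the same way
from the $Y_i$. For $y\ge2$, binomial tail bounds give
\[
P(U_{ik}\le e^{-y}k/N)\le e^{(1-y)k},\qquad P(U_{ik}>e^yk/N)\le\exp(-e^yk/8).
\]
Summing over $k$ yields $P(M_i>y)=P(M_i^*>y)\le Ce^{-y}$.

For $0<w<1$, write $\bar w=1-w$, $s(w)=w+w^2$ and $V(w)=we^{w\bar w}$. Since
$(\log V)'=\bar w(1+2w)/w$, the function $V$ increases from $0$ to $1$. By
continuity, for each $k\le k_0$ we can choose $w_k\in(0,1)$ with
\begin{equation}\label{wk}
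\frac kN=\frac{V(w_k)^{d/2}}{d\sqrt{w_k}}.
\end{equation}
We claim that
\begin{equation}\label{range}
dw_k\ge(4+2\varepsilon)\log d,\qquad d\bar w_k^2\ge\tfrac12A_0\log d,\qquad
w_{k_0}>\tfrac12 .
\end{equation}
The first bound follows from
$w_k^{1-1/d}e^{w_k}\ge n^{-2/d}\ge4(1+\varepsilon)d^{-1}\log d$. The second is
clear if $w_k\le1/2$. Otherwise $-\log V(w_k)\le2\bar w_k^2$, while
$V(w_k)^{d/2}\le2d^{1-A_0}$. The third follows from $V(w_{k_0})^{d/2}\ge d^{-A_0}$.

\step{Step 2: Neighbor distances in the normal sample.} Let
$\bar q_k=n^{-1}\sum_iq^*_{ik}$. We show that there is one nonnegative random
variable $\Lambda=O_p(1)$ such that
\begin{equation}\label{gauss}
\bar q_{2k}\le d\,s(w_k)+\Lambda\,w_k/\bar w_k\qquad\text{for all }k\le k_0 .
\end{equation}
Fix $k$ and write $w=w_k$. Let $\xi=\|x\|^2/d$ satisfy $|\xi-1|\le1/8$. For
$|y|\le1$, put $\rho^2=dwe^y$, so that $\rho\ge1$. Consider the set
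\[
\{\bar wx+z:\ \|z\|\le\rho,\ 0\le\langle x,z\rangle\le1\}.
\]
Its points lie within squared distance $d(w^2\xi+we^y)$ of $x$, and their squared
norms are at most $d(\bar w^2\xi+we^y)+2$. Its volume is at least
$c\,\omega_d\rho^{d-1}$, because a coordinate of a uniform point in the unit ball
has density at least $c\sqrt d$ on $[0,2/\sqrt d]$. Hence, for the normal law,
\begin{align}
F_x\bigl(d(w^2\xi+we^y)\bigr)
&\ge\frac{c}{d\sqrt w}\exp\Bigl\{\frac d2\bigl(\log w+y+1-we^y-\bar w^2\xi\bigr)\Bigr\}
\notag\\
&\ge c\,\frac kN\exp\Bigl\{\frac d2\bigl(\bar wy-y^2-\bar w^2(\xi-1)\bigr)\Bigr\}.
\label{small}
\end{align}
The second line uses \eqref{wk}, the identity $1-w-\bar w^2=w\bar w$, and
$e^y\le1+y+y^2$.

Choose $C_1\ge0$ with $ce^{C_1}>2$, where $c$ is the constant in \eqref{small}.
Call $i$ typical if $\xi_i=\|Y_i\|^2/d$ satisfies $|\xi_i-1|\le1/8$ and
$M_i^*\le10\log d$. For such $i$, set
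\[
\zeta=\xi_i-1+\frac{2(M_i^*+C_1)}{d\bar w^2},\qquad y=\bar w(\zeta+4\zeta^2).
\]
If $A_0\ge400$, then by \eqref{range} the fraction in $\zeta$ is at most $1/8$.
Thus $|\zeta|\le1/4$, $|y|\le2\bar w|\zeta|$, and $\bar wy-y^2\ge\bar w^2\zeta$.
The right side of \eqref{small} therefore exceeds $e^{M_i^*}2k/N$, which is at
least $F_{Y_i}(q^*_{i,2k})$. Since $e^y\le1+\bar w\zeta+8\bar w\zeta^2$, we get
\[
q^*_{i,2k}\le d(w^2\xi_i+we^y)
\le d\,s(w)+wd(\xi_i-1)+C\frac{w}{\bar w}\bigl\{d(\xi_i-1)^2+M_i^*+1\bigr\}.
\]
The averages over all $i$ of $d(\xi_i-1)$ and of the expression in braces are
$O_p(1)$, and they do not depend on $k$.

An index is atypical with probability $O(d^{-10})$. For every $i$ and $k\le k_0$
we have $q^*_{i,2k}\le2N^{-1}\sum_j\|Y_i-Y_j\|^2$. Both this bound and
$d|\xi_i-1|$ have second moment $O(d^2)$. By the Cauchy--Schwarz inequality,
atypical indices change the averaged inequality by $O_p(d^{-4})$, uniformly in
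$k$. As $w_k/\bar w_k\ge1/d$, this proves \eqref{gauss}.

\step{Step 3: Neighbor distances in the ball.} Put $R^2=d+2$ and
$b(v)=2(1-\sqrt{1-v})$ for $0\le v\le1$. For $0<\lambda<1$,
\[
\|z-\lambda x\|^2=\lambda\|z-x\|^2+(1-\lambda)\|z\|^2-\lambda(1-\lambda)\|x\|^2 .
\]
This places $\{\|z\|\le R,\ \|z-x\|^2\le q\}$ inside a ball centered at
$\lambda x$. If $v=F_x(q)^{2/d}\in(0,1)$, a comparison of volumes gives
\[
R^2v\le\lambda q+(1-\lambda)R^2-\lambda(1-\lambda)\|x\|^2 .
\]
Taking $\lambda=\sqrt{1-v}$ yields $q\ge(1-\lambda)(R^2+\|x\|^2)\ge\|x\|^2b(v)$
for $\|x\|\le R$.

Write $\|X_i\|^2=R^2e^{-2E_i/d}$, where $E_i$ is standard exponential, and put
$M_i'=M_i+E_i$. Then $P(M_i'>y)\le Ce^{-y/2}$. The function $b$ is increasing and
convex with $b(0)=0$, so
\begin{equation}\label{ball1}
q_{ik}\ge d\,b\bigl((e^{-M_i'}k/N)^{2/d}\bigr).
\end{equation}
Let $v(w)=s(w)(1-s(w)/4)$, so that $b(v(w))=s(w)$. Define
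\[
\chi(w)=\log\frac{V(w)}{v(w)},\qquad
\gamma_k=\frac d2\chi(w_k)-\log(d\sqrt{w_k}),\qquad
\beta_k=2v(w_k)\,b'(v(w_k)).
\]
By \eqref{wk}, $(k/N)^{2/d}=v(w_k)e^{2\gamma_k/d}$. A direct calculation gives
\[
\beta_k=\frac{w_k}{\bar w_k}\cdot\frac{(1+w_k)(4-s(w_k))}{2+w_k}
\in\Bigl[\frac{w_k}{\bar w_k},\frac{3w_k}{\bar w_k}\Bigr].
\]
The map $y\mapsto b(e^y)$ is convex. Bounding it below by its tangent at
$\log v(w_k)$ in \eqref{ball1} gives $q_{ik}\ge d\,s(w_k)+\beta_k(\gamma_k-M_i')$.
Together with \eqref{gauss},
\begin{equation}\label{gap}
q_{ik}-\bar q_{2k}\ge\beta_k(\gamma_k-M_i'-\Lambda)\qquad(i\le n,\ k\le k_0).
\end{equation}

\step{Step 4: The size of the gap.} We have $\chi(0+)=\chi(1)=0$ and
\[
\chi'(w)=\frac{(1+2w)(1-w)(1-2w-w^2)}{(1+w)(4-w-w^2)} .
\]
So $\chi$ first increases and then decreases, with $\chi(w)\sim w/4$ at $0$ and
$\chi(w)\sim3\bar w^2/4$ at $1$. Hence $\chi(w)\ge c_0w\bar w^2$ for an absolute
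constant $c_0>0$. We now fix $A_0=\max(400,320/c_0)$.

By \eqref{range},
\[
\log(d\sqrt{w_k})=\tfrac12\log d+\tfrac12\log(dw_k)
\le\frac{dw_k}{8+4\varepsilon}+o(dw_k).
\]
Since $\chi(w)\sim w/4$, it follows that $\gamma_k\ge c_\varepsilon dw_k$ when
$w_k$ is below a small constant depending on $\varepsilon$. Between that constant
and $1/2$, $\gamma_k$ is of order $d$. For $w_k>1/2$, \eqref{range} and the choice
of $A_0$ give $\gamma_k\ge c_0d\bar w_k^2/8\ge20\log d$. Thus
$\gamma_k\ge c_\varepsilon dw_k\bar w_k^2$ in all cases. Using \eqref{range} again
and decreasing $c_\varepsilon$,
\begin{equation}\label{sizes}
\gamma_k\ge c_\varepsilon\log d,\qquad
\beta_k\gamma_k\ge c_\varepsilon\frac{\log^2d}{d},\qquad
\beta_{k_0}\gamma_{k_0}\ge c_\varepsilon\sqrt d .
\end{equation}

Define
\[
\Delta_i=\min\Bigl\{\min_{k\le k_0}(q_{ik}-\bar q_{2k}),\
q_{ik_0}-\bar q_{2k_0}-2A_0\log d\Bigr\}.
\]
Work on the event $\Lambda\le\sqrt{\log d}$, whose probability tends to one. From
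\eqref{gap} and \eqref{sizes} we obtain three bounds.
\begin{itemize}[leftmargin=2.5em]
\item[(a)] If $M_i'\le\sqrt{\log d}$, then $\gamma_k-M_i'-\Lambda\ge\gamma_k/2$ for
all $k$. So $\Delta_i\ge\frac12c_\varepsilon d^{-1}\log^2d$.
\item[(b)] If $M_i'\le9\log d$, then $\gamma_k-M_i'-\Lambda\ge\gamma_k/2$ still
holds when $w_k>1/2$, in particular for $k=k_0$. For other $k$, the right side of
\eqref{gap} can be negative only if $w_k\le C_\varepsilon d^{-1}\log d$. So
$\Delta_i\ge-C_\varepsilon d^{-1}\log^2d$.
\item[(c)] Always $\Delta_i\ge-4d$, since $\bar q_{2k_0}\le3d$ by \eqref{range} and
\eqref{gauss}.
\end{itemize}
By Markov's inequality, the proportion of indices outside case (a) is $o_p(1)$,
and the proportion outside case (b) is $O_p(d^{-4})$. Therefore, with probability
tending to one,
\[
\bar\Delta:=\frac1n\sum_i\Delta_i\ge\frac{c_\varepsilon\log^2d}{4d}.
\]

\step{Step 5: Comparing the statistics.} Let $0<t\le1$. For $k\le k_0$ we have
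$q_{ik}\ge\bar q_k+\Delta_i$. For the remaining ranks, $Nd^{-A_0/t}\le k_0$ gives
\[
\sum_{k>k_0}e^{-q_{ik}/(2t)}\le Ne^{-q_{ik_0}/(2t)}
\le k_0\,e^{-(\bar q_{2k_0}+\Delta_i)/(2t)}
\le\sum_{k_0<k\le2k_0}e^{-(\bar q_k+\Delta_i)/(2t)} .
\]
Hence $\Psi_t(q_{i1},\dots,q_{iN})\ge\Psi_t(\bar q_1,\dots,\bar q_N)+\Delta_i$. By
concavity, $\Psi_t(\bar q_1,\dots,\bar q_N)\ge\bar\Psi_t^*$. Averaging over $i$ and
using \eqref{LPsi},
\[
t\,\{L_n^*(t)-L_n(t)\}\ge\bar\Delta/2\qquad\text{for all }0<t\le1 .
\]
The error in Lemma~\ref{lem:red} is $O_p(d^2/\sqrt n)=o_p(1/d)$. So, with
probability tending to one, $T_n^*>T_n$ for all $h\le1$.

\step{Part (ii): Above the threshold.} Define $\eta>0$ by
$e^{4\eta}=(1+\varepsilon)/(1+\varepsilon/2)$. Then $Nt^{d/2}\ge e^{2\eta d}/2$,
and $t$ is regular. Put $\tau=\sqrt{td}/2$. Outside a negligible set,
$d-\sqrt d\le\|x\|^2\le d+2$. For such $x$ let
\[
E_x=\Bigl\{\sqrt t\,\bigl(z-y\,x/\|x\|\bigr):\ \tau+1\le y\le\tau+2,\ z\perp x,\
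(1-2\eta)d\le\|z\|^2\le d\Bigr\}.
\]
Adding a point of $E_x$ to $x$ changes its squared norm by at most
\[
-4\tau(\tau+1)(1-d^{-1/2})+4\tau^2+t(\tau+2)^2<0 .
\]
So $x+E_x$ lies in the ball, and $m(x)=u_d(0)\pi_d$, where
\[
\pi_d=\int_{E_x}\phi_t=e^{-(1+o(1))\tau^2/2}=d^{-1/(2+\varepsilon)+o(1)} .
\]
Since $u_d(0)\ge(2\pi e)^{-d/2}$, we have
$\sup_{E_x}\phi_t\le2e^{-\eta d}Nu_d(0)$. Lemma~\ref{lem:main} with the constant
function $\ell=\log(u_d(0)\pi_d)$, together with \eqref{KLs}, gives
\[
L_n(t)\ge\Bigl(\frac12-\frac1{2+\varepsilon}-o_p(1)\Bigr)\log d .
\]
On the other hand, $L_n^*(t)\le o_p(1)$ by Lemma~\ref{lem:window}(ii).
Lemma~\ref{lem:red} completes the proof.
\end{proof}

\begin{remark}[Data-driven bandwidths]
Part (i) is simultaneous in $h$. It therefore covers any $h\le1$ selected from
the data and then held fixed in the bootstrap. It also covers likelihood
cross-validation over $h\le1$ repeated within each replicate, because it gives
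$\sup_hT_n^*\ge\sup_hT_n$.
\end{remark}

\begin{remark}[Other kernels]
Consider any nonrandom kernel and bandwidth matrix for which $n^{-1}\log T_n^*$ is
bounded below in probability, as it is when the replicates have the intended null
limit $0$. By Theorem~\ref{thm:any}, the resulting test also has $P(\pb=1)\to1$
under $u_d$ in the range of part (i).
\end{remark}

\subsection{All Isotropic Log-Concave Alternatives}

No member of $\mathcal F_d(\delta)$ is much harder to detect than the ball. The
proof does not require the estimator to recover the whole divergence. By
Lemma~\ref{lem:lc}(iii), a part of order $\delta/\log d$ survives the smoothing,
and this is enough.

\begin{theorem}\label{thm:class}
Assume \textnormal{(C1)--(C4)} and fix $\delta>0$. If
$n^{2/d}\ge500\,\delta^{-1}d\log d$ and $h^2=\delta/(10\,d\log d)$, then
\[
\inf_{f\in\mathcal F_d(\delta)}P_f\bigl(\pb(h)=1/(B+1)\bigr)\to1 .
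\]
\end{theorem}

\begin{proof}
Here $n\ge(50/t)^{d/2}$, so $t$ is regular. We first show that, under (C2),
\begin{equation}\label{annealed}
L_n(t)=\Ent(\phi)-\E\psi_t(X)+O_p(1/d),\qquad\psi_t=-\log f_t .
\end{equation}
Let $Y=X+\sqrt t\,G$, which has the log-concave density $f_t$. The function
$(\psi_t-\Ent(f_t)-d)_+$ is convex. By Jensen's inequality its mean at $X$ is at
most its mean at $Y$, which is negligible by (F2). Since
$\Ent(f_t)\le\frac d2\log(4\pi e)$, we have $f_t(x)\ge(4\pi e)^{-d/2}e^{-d-1}$
outside a negligible set. For such $x$,
\[
\frac{\sup\phi_t}{Nf_t(x)}\le2e\Bigl(\frac{2e^3}{50}\Bigr)^{d/2},
\]
which is negligible. Jensen's inequality also gives
$0\le\psi_t(x)-\frac d2\log(2\pi t)\le(\|x\|^2+d)/(2t)$, so
$\E\psi_t(X)^2\le d^C$. Finally, $\E[\tilde f_1/f_t(X_1)]=1$. Thus
\eqref{annealed} follows from Lemma~\ref{lem:main} with $E_x=\R^d$,
$\ell=-\psi_t$ and $\eta_d=0$.

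For the normal sample, \eqref{annealed} gives
$L_n^*(t)=-\mathrm{KL}(\phi\|\phi_{1+t})+O_p(1/d)\le O_p(1/d)$.

Now let $f\in\mathcal F_d(\delta)$. By convexity,
$\E\psi_t(X)\le\E\psi_t(Y)=\Ent(f_t)$. Put $t_0=d^{-5}$ and
$\lambda=1/\log(et/t_0)$. Then $1/(5\log d)\le\lambda\le1$ and
$\log t=(1-\lambda)\log(et)+\lambda\log t_0$. The normal law maximizes entropy for
a given covariance, so $\Ent(f_{et})\le\Ent(\phi)+edt/2$. By
Lemma~\ref{lem:lc}(ii) and (iii),
\[
\Ent(\phi)-\Ent(f_t)\ge\lambda\Bigl(\delta-\frac Cd\Bigr)-\frac{edt}2
\ge\Bigl(\frac15-\frac e{20}-o(1)\Bigr)\frac\delta{\log d}\ge\frac{\delta}{20\log d}.
\]
Hence $L_n(t)-L_n^*(t)\ge\delta/(20\log d)-O_p(1/d)$, and Lemma~\ref{lem:red}
completes the proof.
\end{proof}

\subsection{The Rule-of-Thumb Bandwidth}

\begin{theorem}\label{thm:rtpower}
Assume \textnormal{(C1)--(C4)} and $h=\hrt$.
\begin{itemize}[leftmargin=2.5em]
\item[(i)] There is an absolute constant $c>0$ such that, if
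$\log n\le c\,d^{3/2}$, then
\[
\max_{f\in\{u_d,\,g_d\}}P_f(\pb=1)\to1 .
\]
\item[(ii)] For each $\delta>0$ there is $C_\delta$ such that, if
$\log n\ge C_\delta d^{3/2}$, then
\[
\inf_{f\in\mathcal F_d(\delta)}P_f\bigl(\pb=1/(B+1)\bigr)\to1 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part (i).} The functions $J_1$ and $J_2$ are continuous. By the last
statement of Theorem~\ref{thm:limit}, there is $c>0$ such that
$\frac12(1-\log2)+J_2(a)<J_1(a)$ for $0\le a\le4\sqrt2\,c$. Every subsequence has a
further subsequence of one of two kinds. In the first, $n^{2/d}\le d/(8\log d)$,
and Theorem~\ref{thm:ball}(i) applies to $u_d$ with $\varepsilon=1/2$. In the
second, the hypotheses of Theorem~\ref{thm:limit} hold with $a\le4\sqrt2\,c$, and
then $P(T_n<T_n^*)\to1$ under $g_d$.

\step{Part (ii).} The positive part of $Z_f(X)$ has uniformly exponential tails.
So there is $a_\delta>0$ such that $\E\log\Phi(a-Z_f(X))\ge-\delta/2$ for all
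$a\ge a_\delta$, all $d$ and all $f$ satisfying (C2). Take
$C_\delta=\max(1,a_\delta)$. Then $t\le n^{-2/(d+4)}\le e^{-\sqrt d}$, and
$a_n\ge a_\delta$ by \eqref{an}. For $f\in\mathcal F_d(\delta)$,
Lemma~\ref{lem:window} gives $L_n(t)\ge\delta/2-o_p(1)$ and $L_n^*(t)\le o_p(1)$.
Now apply Lemma~\ref{lem:red}.
\end{proof}

\begin{remark}
With the composite null and $S=\hat\Sigma$, the statistic is affine invariant.
The results then apply to log-concave densities with arbitrary mean and
covariance, with $D(f)$ read as the divergence from the normal family. In this
version, and also for the simple null, the observed and bootstrap statistics are
exchangeable under the null, so the level is at most $\alpha$ for every $n>d$.
\end{remark}

\section{Discussion and Conclusion}

By \eqref{KLs}, both $u_d$ and $g_d$ belong to $\mathcal F_d(\delta)$ for large
$d$ when $\delta\le0.15$. For this class, and within the range (C1), the
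Gaussian-kernel test therefore needs $\log n\asymp d^{3/2}$ with the rule of thumb
and $\log n\sim\frac12d\log d$ with the best $h\le1$. Equivalently, the largest
dimension it can handle has order $(\log n)^{2/3}$ in the first case and is
$(2+o(1))\log n/\log\log n$ in the second. Below these thresholds the power
against one of our two alternatives tends to zero, and so falls below the nominal
level. A large $p$-value in this regime is not evidence of normality.

The results are asymptotic, and we have not assessed their accuracy in small
dimensions. They do not cover $n<d^A$ or $n>e^{d^2}$, and the statements on power
for the Gaussian kernel do not cover $h>1$. Two sharper questions remain. One is
the best constant multiplying $d^{3/2}$ in Theorem~\ref{thm:rtpower}. The other is
the factor of order $\log^2d$ between the bounds on $n^{2/d}$ in
Theorems~\ref{thm:ball} and~\ref{thm:class}: we do not know whether the ball is
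exactly the hardest log-concave alternative.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Al-Labadi, L., Alzaatreh, A., Yu, R. and Bao, K. (2026). Goodness-of-fit
tests via kernel density estimation: univariate and multivariate approaches.
arXiv:2610.22541.
\item Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse
of dimensionality: the case of goodness-of-fit testing in arbitrary dimension.
\emph{J. Nonparametr. Stat.} 30, 448--471.
\item Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems
for sums of random exponentials. \emph{Probab. Theory Related Fields} 132, 579--612.
\item Biroli, G. and M\'ezard, M. (2024). Kernel density estimators in large
dimensions. arXiv:2408.05807.
\item Bobkov, S. and Madiman, M. (2011). Concentration of the information in data
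with log-concave distributions. \emph{Ann. Probab.} 39, 1528--1543.
\item Bovier, A., Kurkova, I. and L\"owe, M. (2002). Fluctuations of the free
energy in the REM and the $p$-spin SK models. \emph{Ann. Probab.} 30, 605--651.
\item Eldan, R. and Mikulincer, D. (2020). Stability of the Shannon--Stam
inequality via the F\"ollmer process. \emph{Probab. Theory Related Fields} 177,
891--922.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed. Wiley.
\item Hall, P. (1987). On Kullback--Leibler loss and density estimation.
\emph{Ann. Statist.} 15, 1491--1519.
\item Li, T. and Yuan, M. (2024). On the optimality of Gaussian kernel based
nonparametric tests against smooth alternatives. \emph{J. Mach. Learn. Res.} 25,
1--62.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and
sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
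\item Radovanovi\'c, M., Nanopoulos, A. and Ivanovi\'c, M. (2010). Hubs in space:
popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.}
11, 2487--2531.
\item Reddi, S. J., Ramdas, A., P\'oczos, B., Singh, A. and Wasserman, L. (2014).
On the decreasing power of kernel and distance based nonparametric hypothesis
tests in high dimensions. arXiv:1406.2083.
\item Villani, C. (2000). A short proof of the ``concavity of entropy power''.
\emph{IEEE Trans. Inform. Theory} 46, 1695--1696.
\end{list}

\end{document}
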